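# The Communication Complexity of Low-rank Matrix Factorisation in a Federated Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $S$ with $d$ columns are spread over $N$ clients. They seek a shared factor $V\in\mathbb R^{d\times r}$ and local factors $U^i$ whose squared Frobenius error is at most $1+\epsilon$ times the optimum. We show that, for every fixed rank and up to logarithmic factors, this takes
$$\min\{d^2,\ d+d^{4/5}\epsilon^{-2/5}\}$$
bits per client. The upper bound comes from a block Krylov method preconditioned by a random sketch. For any rank, and without a spectral gap, it reaches $\epsilon=\sqrt{r/d}\;T^{-5/2}$ after $\tilde O(T)$ secure aggregations of $dr$ numbers. This improves polynomially on both sketching and Krylov methods. The lower bound holds for all randomized protocols, with unlimited interaction and unlimited local computation.

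## 1 Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. A symmetric matrix $F$ has eigenvalues $\lambda_1(F)\ge\lambda_2(F)\ge\cdots$ and spectral projectors $\mathbb 1[F\ge a]$. Scalars added to matrices stand for multiples of the identity. The space $\mathrm{Kr}_q(F,b)$ is the column span of $[\Phi,F\Phi,\dots,F^q\Phi]$, where $\Phi$ is a fresh Gaussian matrix with $b$ columns.

Differential entropy $\mathrm h$, mutual information $\mathrm I$ and divergence $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation. Tildes hide powers of $\log(Nd/(\eta\epsilon))$, with $\eta$ defined below.

## 2 Introduction

Client $i\in\{1,\dots,N\}$ holds $S^i\in\mathbb R^{n_i\times d}$, and $S$ is obtained by stacking these blocks. Throughout, $N\ge2$, $1\le r\le d/2$ and $0<\epsilon\le1$. By the Eckart–Young theorem, the best squared error at rank $r$ is $\epsilon_{\min}=\sum_{j>r}\lambda_j(S^\top S)$. The task is to find $V\in\mathbb R^{d\times r}$ such that
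$$\sum_{i=1}^N\min_{U^i}\|S^i-U^iV^\top\|_{\rm F}^2\le(1+\epsilon)\,\epsilon_{\min}.\tag{Dist. MF}$$

Philippenko, Scaman and Massoulié (2025) ask how to approach $\epsilon_{\min}$ with as little communication as possible. They analyse distributed power iteration in Frobenius norm, and their number of rounds is inversely proportional to the logarithmic gap between the $r$-th and $(r+1)$-th singular values. We ask what the best protocol can do on arbitrary data.

**The model.** The clients and a server share random coins and exchange self-delimiting binary messages for any number of rounds. Local computations are arbitrary measurable functions, and the server outputs $V$. The *cost* is the worst-case number of bits that a client sends and receives.

To fix a scale, an input is *admissible* if $\|S\|_{\rm F}\le1$ and $\epsilon_{\min}\ge\eta$, for a known $\eta\in(0,d^{-2}]$. Let $\mathsf C(d,r,\epsilon)$ be the least cost of achieving (Dist. MF) with probability at least $2/3$ on every admissible input.

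Section 3 reviews earlier results. Section 4 presents the algorithm and the theorems, whose proofs are in the supplementary material. Section 5 concludes.

**Contributions.**

- We give a protocol, built only from secure aggregations, whose relative excess error is $\sqrt{r/d}\;T^{-5/2}$ after $\tilde O(T)$ rounds (Theorem 1).
- We prove that every protocol has cost $\tilde\Omega(\min\{d^2,d^{4/5}\epsilon^{-2/5}\})$ (Theorem 2). The main step is a lower bound for estimating the norm of a matrix product (Theorem 3).
- Together these determine $\mathsf C(d,r,\epsilon)$, up to logarithms, at every accuracy when $r$ is fixed or polylogarithmic (Corollary 1).

## 3 Related Works

**Sketching.** Sending truncated local SVDs costs $O(rd/\epsilon)$ numbers per client (Feldman, Schmidt and Sohler 2013; see also Kannan, Vempala and Woodruff 2014). Boutsidis, Woodruff and Zhong (2016) obtained $O(rd+r^2/\epsilon^4)$ and showed that the term $rd$ is necessary. They also record an $\Omega(\epsilon^{-2})$ bound for large enough matrices. For row-partitioned data in a given dimension $d$, we know of no earlier lower bound exceeding $rd$ by more than logarithmic factors.

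**Power and Krylov methods.** A product with $S^\top S$ costs $d$ numbers per client. Following Halko, Martinsson and Tropp (2011) and Musco and Musco (2015), Bakshi, Clarkson and Woodruff (2022) showed that $\tilde O(r\epsilon^{-1/3})$ products suffice. This is optimal for algorithms that only use such products. They proved so for constant rank, and Zhang et al. (2026) did for all ranks. Both proofs build on Braverman, Hazan, Simchowitz and Woodworth (2020).

| Bits per client (up to logarithms, capped at $d^2$) | General | $r=1,\ \epsilon=d^{-1/2}$ | $r=1,\ \epsilon=d^{-1}$ |
|---|---|---|---|
| Local SVDs | $rd/\epsilon$ | $d^{3/2}$ | $d^2$ |
| Two-sided sketch | $rd+r^2\epsilon^{-4}$ | $d^2$ | $d^2$ |
| Block Krylov | $rd\,\epsilon^{-1/3}$ | $d^{7/6}$ | $d^{4/3}$ |
| **Theorem 1** | $rd+r^{6/5}d^{4/5}\epsilon^{-2/5}$ | $d$ | $d^{6/5}$ |
| **Theorem 2** (lower bound) | $rd+d^{4/5}\epsilon^{-2/5}$ | $d$ | $d^{6/5}$ |

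**Preconditioning.** Garber, Shamir and Srebro (2017) precondition a shift-and-invert eigensolver with one client's data, assuming i.i.d. samples. Dereziński, Musco and Yang (2025) nest sketched preconditioners to solve linear systems. Our algorithm uses both ideas, together with the alternative between wide and narrow blocks of Bakshi et al.

**Lower bounds.** Dagan, Kur and Shamir (2019) prove a quadratic one-way bound for finding null vectors. Kacham and Woodruff (2023) bound the number of rounds of adaptive linear measurements.

Our proof uses the corruption method and hidden disjoint supports, as in Razborov (1992). One of its lemmas is a local form of the anti-concentration behind the gap-Hamming bound (Chakrabarti and Regev 2012; Sherstov 2012). We also adapt the greedy partitions of Göös et al. (2016) and the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

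## 4 Algorithm and Theoretical Analysis

### 4.1 Combining a Sketch with Block Krylov Iteration

Let $M=S^\top S=\sum_i(S^i)^\top S^i$. Any linear function of $M$ can be obtained by secure aggregation. Suppose that the budget is $D^2=Trd$ numbers, and let $m_*=\epsilon_{\min}/\lambda_r(M)$.

If $m_*\le Tr$, a block of width $O(Tr)$ sees a constant spectral gap. Otherwise, we can afford to learn the top $O(m_*)$ eigenvectors of a sketch of dimension $D^2/m_*$. Its relative error is about $\delta=m_*/D$.

This sketch is too coarse to provide $V$. It does, however, precondition every resolvent $(M-z)^{-1}$ with $\operatorname{Re}z\approx\lambda_r$ and $\operatorname{Im}z\gtrsim\delta\lambda_r$. A sum of such resolvents magnifies the spectrum near $\lambda_r$ by $1/\delta$, and we run block Krylov iteration on that sum.

Below, $K_0\ge1$ is an absolute constant and $c_0=1/(2000K_0)$. The integer $q$ is a large constant multiple of $\log(d/(\eta\epsilon))$.

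> **Algorithm 1: Sketch-preconditioned block Krylov iteration**
>
> **Input:** an integer $1\le T\le d/r$. Set $D=\sqrt{Trd}$.
>
> 1. Set $\mathcal V=\mathrm{Kr}_q(M,(2T+1)r)+\mathrm{Kr}_{qT}(M,r)$.
> 2. For each power of two $m\in(Tr,\,2c_0D]$:
>    - Draw $\Omega\in\mathbb R^{d\times s}$ with $s=\lceil D^2/m\rceil$ and $\mathcal N(0,1/s)$ entries. Let $H=\Omega^\top M\Omega$, accessed only through products.
>    - With $Q$ the projector on $\mathrm{Kr}_q(H,33m)$, compute $\tilde H=QHQ$ and $\hat\lambda=\lambda_r(\tilde H)$.
>    - Set $\delta=K_0m/D$, $w=100\delta\hat\lambda$ and $z_j=\hat\lambda+\mathrm i\,2^jw$.
>    - Let $F$ approximate $\sum_{j=0}^q2^jw\operatorname{Re}(M-z_j)^{-1}$ by the preconditioned iterations of Appendix B.
>    - Add $\mathrm{Kr}_{qT}(F,r)$ to $\mathcal V$.
>
> **Output:** the top $r$ eigenvectors $V$ of the compression of $M$ to $\mathcal V$, and $U^i=S^iV$.

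### 4.2 Rate of Convergence of Algorithm 1

**Theorem 1.** *Let $1\le T\le d/r$ be an integer and $\epsilon=\sqrt{r/d}\;T^{-5/2}$. Algorithm 1 can be implemented in $\tilde O(T)$ rounds, each aggregating and broadcasting at most $dr$ numbers of $O(\log(Nd/\eta))$ bits. It achieves (Dist. MF) with probability at least $0.9$ on every admissible input. For every $\epsilon$,*
$$\mathsf C(d,r,\epsilon)=\tilde O\big(\min\{d^2,\ rd+r^{6/5}d^{4/5}\epsilon^{-2/5}\}\big).$$

Three features of this bound deserve comment.

- **Accuracy at the cost of the output.** Taking $T=1$ gives $\epsilon=\sqrt{r/d}$ with $\tilde O(rd)$ bits. For the same cost, the two-sided sketch guarantees $(r/d)^{1/4}$.
- **Comparison with Krylov methods.** The ratio of $r^{6/5}d^{4/5}\epsilon^{-2/5}$ to $rd\epsilon^{-1/3}$ is $((r/d)^3/\epsilon)^{1/15}$. It stays below one until both bounds reach $d^2$.
- **Heterogeneity.** Nothing is assumed about how the rows are split among the clients.

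### 4.3 Lower Bound on the Communication

**Theorem 2.** *There is an absolute $c>0$ such that, for all large $d$,*
$$\mathsf C(d,r,\epsilon)\ \ge\ c\,rd+c\,\frac{\min\{d^2,\ d^{4/5}\epsilon^{-2/5}\}}{\ln^{26}d}.$$

**Corollary 1.** *If $r\le\operatorname{polylog}d$, then $\mathsf C(d,r,\epsilon)=\tilde\Theta(\min\{d^2,\ d+d^{4/5}\epsilon^{-2/5}\})$.*

Theorem 2 follows from a statement about two players.

**Theorem 3.** *Let $k$ be large, $\ell=\ln k$ and $\ell^4\le m\le k/\ell^{18}$. Put $R=\sqrt{mk}/\ell^6$ and $R_\theta=R(1+\theta/m^2)$. Alice holds $A\in\mathbb R^{m\times3k}$ and Bob holds $B\in\mathbb R^{m\times 3k}$. Suppose that a randomized protocol*

- *always accepts when $\|AB^\top\|\le R_{1/4}$ and $\|A\|,\|B\|\le5\sqrt k$;*
- *accepts with probability at most $e^{-\ell^5}$ when $\|AB^\top\|\ge R_{3/4}$.*

*Then it exchanges more than $mk/\ell^3$ bits.*

Two comments explain this result.

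- **Origin of the exponent.** The instance has $\epsilon_{\min}\approx mk$ and must be solved to precision $R/m^2$. The ratio is about $k^{-1/2}m^{-5/2}$, and at that accuracy nearly the whole input must be sent.
- **Idea of the proof.** We pad the inputs with noise in two hidden orthogonal subspaces. After a short conversation, some combination of Alice's rows, and some combination of Bob's, still has high entropy given all the other rows. Varying these two vectors moves $AB^\top$ along a line. The law on that line cannot stop abruptly at a threshold, so the protocol must accept too many inputs just beyond it.

## 5 Conclusion

We have determined, up to logarithms, the communication cost of federated factorisation at fixed rank.

**Take-away 1.** Relative accuracy $d^{-1/2}$ costs essentially no more than writing down $V$. Beyond it, the cost grows as $\epsilon^{-2/5}$, and reaches $d^2$ at $\epsilon=d^{-3}$.

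**Take-away 2.** In Frobenius norm, products with $S^\top S$ alone are polynomially suboptimal. Secure aggregation of general linear functions of $S^\top S$ is optimal up to logarithms.

**Drawback.** For growing rank, the accuracy-dependent terms of our two bounds differ by $r^{6/5}$. The logarithmic factors are not optimised, and we report no experiments.

The main open direction is to close the gap in $r$. We expect Theorem 1 to be tight.

# Supplementary material

## A Classical inequalities

**(A1)** A standard Gaussian $a\times b$ matrix $\Gamma$ satisfies $\mathbb P(\|\Gamma\|\ge\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a=b$, then $\mathbb P(\|\Gamma^{-1}\|\ge t\sqrt b)=O(1/t)$ (Davidson and Szarek 2001; Edelman 1988).

**(A2)** If $\Omega$ has $s$ columns with i.i.d. $\mathcal N(0,1/s)$ entries, $0\preceq\Sigma\preceq1$ and $\operatorname{tr}\Sigma\le s$, then $\mathbb E\|\Sigma^{1/2}\Omega\Omega^\top\Sigma^{1/2}-\Sigma\|=O(\sqrt{\operatorname{tr}\Sigma/s})$ (Koltchinskii and Lounici 2017).

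**(A3)** For symmetric $F,F'$ and $g>0$, $\|\mathbb 1[F\le a]\,\mathbb 1[F'\ge a+g]\|\le\|F-F'\|/g$ (Davis and Kahan 1970).

**(A4)** Let $\mu$ be a probability density on $\mathbb R^n$ and $\hat\mu(\xi)=\int e^{-2\pi\mathrm i\langle\xi,z\rangle}\mu(z)dz$. For $q\ge2$,
$$\textstyle\int|\hat\mu|^q\le(e/q)^{n/2}\|\mu\|_\infty.$$
This follows from Beckner's inequality $\|\hat\mu\|_q\le(p^{1/p}q^{-1/q})^{n/2}\|\mu\|_p$, with $1/p+1/q=1$, since $p^{q/p}\le e$ and $\|\mu\|_p^q\le\|\mu\|_\infty$.

**(A5)** For a real interval $J$ and $\varrho\ge1$, let $E_\varrho$ be the filled ellipse with foci at the ends of $J$ and semi-axes $|J|(\varrho\pm1/\varrho)/4$. For entire $f$, $\ln\max_{E_\varrho}|f|$ is convex in $\ln\varrho$. This is Hadamard's three-circle theorem under the Joukowski map.

**(A6)** A centred Gaussian measure $\gamma$ on $\mathbb R^n$ satisfies $\gamma(tK)\le t^n\gamma(K)$ for $t\ge1$, by change of variables. For symmetric convex sets, $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ (Royen 2014).

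**(A7)** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker). For any event $E$, data processing gives $P(E)\le(\mathrm{KL}(P\|P')+1)/\ln(1/P'(E))$.

## B Proof of Subsection 4.2

### B.1 Two lemmas

The first lemma handles finite precision by adding a small random perturbation, a device also used by Boutsidis et al. (2016).

**Lemma S1.** *Let $\sigma=\eta\epsilon/(1000d^2)$. Let $W$ be standard Gaussian in the space of symmetric matrices with the Frobenius inner product, and $M'=M+\sigma(W+10\sqrt d)$. Any algorithm making exact adaptive linear measurements of $M'$ can be simulated within total variation $0.01$. The simulation uses the same rounds, and at most one aggregated number of $O(\log(Nd/\sigma))$ bits per measurement.*

*Proof.* Orthonormalise the measurement matrices $C_1,C_2,\dots$ in order, discarding dependent ones, so that at most $d^2$ remain. Up to a known shift, the answers are $\langle C_j,M\rangle+\sigma\xi_j$, with independent standard Gaussian $\xi_j$.

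Each client rounds $\langle C_j,(S^i)^\top S^i\rangle\in[-1,1]$ to a grid of step $\sigma/(100Nd^2)$. The sum is broadcast, and everyone adds the same shared noise $\sigma\xi_j$. Given the past, the simulated and true answers are Gaussians of variance $\sigma^2$ whose means differ by at most $\sigma/(100d^2)$. Summing over $j$ gives the claim. ∎

**Lemma S2.** *Let $F$ be a symmetric $n\times n$ matrix with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Let $b\le n$, $0<g\le L$, $\mu_b-\mu_n\le L$ and $0<\zeta\le1/2$. For some $q=O(\sqrt{L/g}\,\log(n/\zeta))$, with probability at least $0.99$, the space $\mathrm{Kr}_q(F,b)$ contains the range of a rank-$b$ orthogonal projector $P$ with*
$$\|(1-P)\,\mathbb 1[F\ge\mu_b+g]\|\le\zeta,\qquad\|P\,\mathbb 1[F\le\mu_b-g]\|\le\zeta.$$

*Proof.* This is the usual Chebyshev argument (Musco and Musco 2015). Let $p(x)$ be the Chebyshev polynomial of degree $q$ evaluated at $1+2(x-\mu_b+g)/L$. It is bounded by $1$ on the eigenvalues below $\mu_b-g$, and increases above that point. Both $p(\mu_b)$ and $p(\mu_b+g)/p(\mu_b)$ are at least $\omega=\frac12e^{q\sqrt{g/L}/3}$.

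Work in an eigenbasis $(e_i)$, and split $\Phi$ into its first $b$ rows $\Phi_1$ and the rest $\Phi_2$. The range of $p(F)\Phi$ is the graph of the matrix
$$X_{ji}=(\Phi_2\Phi_1^{-1})_{ji}\,p(\mu_j)/p(\mu_i),\qquad i\le b<j.$$
Let $P$ project on it. If $\mu_i\ge\mu_b+g$, then $|(1-P)e_i|\le|Xe_i|$. If $\mu_j\le\mu_b-g$, then $|Pe_j|\le|X^\top e_j|$. Both quantities are at most $\|\Phi_2\Phi_1^{-1}\|/\omega$, which is $O(n/\omega)$ by (A1). ∎

### B.2 Proof of Theorem 1

**Reduction.** With probability at least $0.99$, $\|W\|\le9\sqrt d$. Then $\sigma\preceq M'\preceq2$ and $\|M'-M\|\le\eta\epsilon/(50d)$, so accuracy $\epsilon/2$ for $M'$ gives accuracy $\epsilon$ for $M$. We run Algorithm 1 on $M'$ through Lemma S1, and rename it $M$.

Call an error *negligible* if it can be made smaller than any fixed power of $\eta\epsilon/d$ by increasing the constant in $q$. Put
$$\lambda=\lambda_r(M),\qquad\tau=\sum_{j>r}\lambda_j(M),\qquad m_*=\frac\tau\lambda,\qquad\gamma=\frac{\epsilon\tau}{8r}=\frac{m_*\lambda}{8T^2D}.$$

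Like Philippenko et al., we express the error through the diagonal of a rank-$r$ projector $P$ in an eigenbasis of $M$:
$$\operatorname{tr}((1-P)M)-\tau=\sum_{i\le r}(\lambda_i-\lambda)(1-P_{ii})+\sum_{j>r}(\lambda-\lambda_j)P_{jj}.$$
Suppose that
$$\|(1-P)\mathbb 1[M\ge\lambda+\gamma]\|\ \text{ and }\ \|P\,\mathbb 1[M\le\lambda-\gamma]\|\ \text{ are negligible.}\tag{S1}$$
Then the excess is at most $2r\gamma$ plus a negligible term, hence at most $\epsilon\tau/2$. The output is the best rank-$r$ projector with range in $\mathcal V$, so it suffices to exhibit a good one.

**Case $m_*\le Tr$.** Let $b=(2T+1)r$. If $b\ge d$, then $\mathcal V=\mathbb R^d$. Otherwise $\lambda_b\le\tau/(2Tr)\le\lambda/2$. By Lemma S2 with $g=L=\lambda/2$, the top $r$ eigenvectors lie at negligible distance from $\mathcal V$. The excess is therefore negligible.

**Case $m_*\ge c_0D$.** Apply Lemma S2 to $M$ with $b=r$, $L=\lambda$ and $g=\min(\gamma,\lambda)$. Since $L/g=O(T^2)$, we obtain (S1).

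**Remaining case.** Consider the iteration of the loop with $m_*\le m<2m_*$. Here $\delta\le10^{-3}$ and $33m\le s\le d$.

*Step 1: the sketch.* Let $\hat M=M^{1/2}\Omega\Omega^\top M^{1/2}$. The matrix $\Sigma=M(M+\lambda)^{-1}$ has trace at most $r+m_*\le2m$. By (A2), for $K_0$ large enough, with probability at least $0.99$,
$$\hat M-M=(M+\lambda)^{1/2}E(M+\lambda)^{1/2},\qquad\|E\|\le\delta.\tag{S2}$$
The matrices $H$ and $\hat M$ have the same nonzero eigenvalues. Hence $|\lambda_j(H)-\lambda_j|\le\delta(\lambda_j+\lambda)$ for $j\le s$. Since $\lambda_{33m}\le\lambda/32$, we get $\lambda_{33m}(H)\le\lambda/16$.

Apply Lemma S2 with $g=L=\lambda/16$. Up to a negligible error, $Q$ fixes the range of $\mathbb 1[H\ge\lambda/8]$. Up to a negligible error, therefore, $\tilde H$ agrees with $H$ on that range, and both have spectrum in $[0,\lambda/8]$ on its complement. Consequently, for every $z=z_j$,
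$$|\hat\lambda-\lambda|\le3\delta\lambda,\qquad\|(\tilde H-z)^{-1}(\tilde H-H)\|\le1/2.\tag{S3}$$

*Step 2: the resolvents.* To solve $(X-z)x=y$ with preconditioner $Y$, start from $x=0$ and repeat $q$ times
$$x\leftarrow x+(Y-z)^{-1}\big(y-(X-z)x\big).$$
Each step multiplies the error by $(Y-z)^{-1}(Y-X)$.

The matrix $\tilde H$ is known to everyone. By (S3), the choice $(X,Y)=(H,\tilde H)$ applies $(H-z)^{-1}$ with negligible error. It thus also applies
$$(\Omega\Omega^\top M-z)^{-1}=-z^{-1}\big(1-\Omega(H-z)^{-1}\Omega^\top M\big).$$

Next take $(X,Y)=(M,\Omega\Omega^\top M)$. By (S2), conjugation by $(M+\lambda)^{1/2}M^{1/2}$ turns the error matrix into $(\Gamma+E)^{-1}E$, where $\Gamma=(M-z)(M+\lambda)^{-1}$. Now
$$\|\Gamma^{-1}\|\le1+\frac{\hat\lambda+\lambda}w\le\frac1{40\delta},$$
so $\|(\Gamma+E)^{-1}E\|\le1/39$. The condition number of the conjugating matrix, $\|\Omega\|$ and $1/w$ are all polynomial in $d/(\eta\epsilon)$. The iteration therefore remains a contraction with inexact inner solves, and applies $(M-z)^{-1}$ with negligible error.

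Substitute these truncated iterations into $\sum_j2^jw\operatorname{Re}(M-z_j)^{-1}$, and define $F$ as the symmetric part of the result. The transpose is applied by reversing the order of the products. Thus $F$ is a fixed symmetric matrix, and one product with it costs $\tilde O(1)$ products with $M$. It lies at negligible distance from $\phi(M)$, where
$$\phi(x)=\sum_{j=0}^q\frac{2^{-j}y}{1+(2^{-j}y)^2},\qquad y=\frac{x-\hat\lambda}w.$$

*Step 3: the filter.* As a function of $y$, the filter $\phi$ is odd and $|\phi|\le\min(4,2|y|)$. Its slope is at least $2/5$ on $|y|\le1/2$. It is at least $2/5$ on $[1/2,2^q]$, because there some $2^{-j}y$ lies in $[1/2,1]$.

The whole spectrum of $M$ has $|y|\le2^q$, and the interval $[\lambda-\gamma,\lambda+\gamma]$ has $|y|\le1/5$. Put $g=\gamma/(10w)=\Theta(T^{-2})$. On the spectrum, $\phi(x)-\phi(\lambda)$ then has the sign of $x-\lambda$. Its modulus is at least $4g$ when $|x-\lambda|\ge\gamma$.

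In particular, $\lambda_r(F)$ is negligibly close to $\phi(\lambda)$. Apply Lemma S2 to $F$ with $b=r$ and $L=9$, so that $\sqrt{L/g}=O(T)$. By (A3), its conclusion transfers to the spectral projectors of $\phi(M)$, which gives (S1).

**Cost.** The two kinds of wide products involve $(2T+1)rd$ and $33ms$ numbers. Each fits in $O(T)$ rounds, and there are $\tilde O(1)$ of them. The narrow products and the final compression take $\tilde O(T)$ rounds. The failure probabilities sum to at most $0.05$.

For general $\epsilon$, take $T=\lceil(r/(d\epsilon^2))^{1/5}\rceil$. If this exceeds $d/r$, measure all entries of $M'$ instead. ∎

## C Proof of Subsection 4.3

### C.1 An inequality for inner products

**Lemma S3.** *Fix $K\ge3$, let $n$ be large in terms of $K$, and put $\ell=\ln n$. Let $\mu,\nu$ be measures on the ball of radius $K\sqrt n$ about the origin of $\mathbb R^n$, with masses at most $1$ and densities at most $K^n$. Let $\rho$ be the image of $\mu\otimes\nu$ under $t=\langle z,z'\rangle$. Let $J$ be a compact interval of length at most $\sqrt n$, and let $J_-,J_+$ be the adjacent intervals of length $n^{-2}$. Then*
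$$\rho(J)\le e^{\ell^4}\rho(J_-\cup J_+)+e^{-n/\ell^{16}}.$$

*Proof.* Constants depend only on $K$. A *state* consists of two probability measures $\mu,\nu$ on the ball and a real number $a$. Put $\varphi(t)=e^{at}/\max_{t'\in J}e^{at'}$, and call the state *$(s,\Lambda)$-bad* if
$$\int_J\varphi\,d\rho-\Lambda\int_{J_-\cup J_+}\varphi\,d\rho\ge e^{-s}.\tag{S4}$$
Let $\kappa(\mu)=\ln\|\mu\|_\infty+\mathrm{rad}(\mu)^2$, where $\mathrm{rad}(\mu)$ is the radius of the smallest ball containing the support.

If the lemma fails, both masses exceed $e^{-n}$. Normalising them gives an $(n/\ell^{16},e^{\ell^4})$-bad state with $a=0$ and both values of $\kappa$ at most $(K^2+\ln K+1)n$.

**Claim.** Consider an $(s,\Lambda)$-bad state with $s\le n/\ell^{16}$, $\Lambda\ge e^{\ell^3}$ and $\kappa\le(K^2+\ln K+2)n$. Then $s\ge1$, and there is a $((1-c/\ell)s,\Lambda/4)$-bad state whose values of $\kappa$ are larger by at most $O(n/\ell^4)$.

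The hypotheses survive $\lceil\ell^3\rceil$ applications of the claim, after which $s<1$. This is a contradiction, so it remains to prove the claim.

*Step 1: make both measures subgaussian.* While the remaining part $\mu'$ of $\mu$ has mass at least $e^{-s}/4$, remove its restriction to a ball $B(o,\varrho)$ maximising $\mu'(B(o,\varrho))e^{-\varrho^2}$.

Comparison with a ball containing the support shows that the piece has mass at least $\frac14e^{-s+\varrho^2-\mathrm{rad}(\mu)^2}$. So the process stops, and each normalised piece has $\kappa\le\kappa(\mu)+s+2$.

For a unit vector $v$ and $0\le y\le\varrho$, the part of the ball where $\langle z-o,v\rangle\ge y$ lies in a ball of squared radius $\varrho^2-y^2$. By maximality, it carries at most a fraction $e^{-y^2}$ of the piece. Each piece is thus subgaussian about its mean, with an absolute constant.

Do the same for $\nu$. Since $\varphi\le1$ on $J$, discarding the two remainders lowers the left side of (S4) by at most $e^{-s}/2$. Hence some pair of normalised pieces is $(s+1,\Lambda)$-bad. Rename it $(\mu,\nu)$, with means $\bar z,\bar z'$.

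Let $t_0=\langle\bar z,\bar z'\rangle$, so that $t-t_0=\langle z-\bar z,z'\rangle+\langle\bar z,z'-\bar z'\rangle$. Integrating over $z$ and then $z'$ gives
$$\mathbb Ee^{\beta(t-t_0)}\le e^{K_1n\beta^2}\qquad(\beta\in\mathbb R).\tag{S5}$$
Define $\Delta=\operatorname{dist}(t_0,J)/\sqrt n$ and $e^{-s'}=\int_J\varphi\,d\rho$. Chernoff's bound yields
$$\Delta^2/(4K_1)\le s'\le s+1.\tag{S6}$$

*Step 2: both adjacent intervals have mass.* We show that
$$\rho(J_\pm)\ge e^{-K_2(1+\Delta^2)\ell}.\tag{S7}$$
Let $f$ be the density of $(t-t_0)/\sqrt n$. The densities of $\mu$ and $\nu$ are $e^{O(n)}$. By Jensen's inequality and (A4), for a constant $K_3$ and every $q\ge2$,
$$|\hat f(\theta)|^q\le\|\nu\|_\infty\int|\hat\mu(\theta z'/\sqrt n)|^q\,dz'\le\Big(\frac{K_3n}{q\theta^2}\Big)^{n/2}.$$
When $\theta^2\le eK_3n/2$, the choice $q=eK_3n/\theta^2$ gives $|\hat f(\theta)|\le e^{-\theta^2/(2eK_3)}$. Over the other frequencies, the choice $q=2$ bounds the integral of $|\hat f|$ by $e^{-n/4}$.

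By Fourier inversion, $f$ is uniformly within $e^{-n/4}$ of an entire function $f_0$. This function is $O(1)$-Lipschitz on $\mathbb R$ and satisfies $|f_0(x+\mathrm iy)|\le e^{O(1+y^2)}$. By (S5), $|f_0(x_0)|\ge c$ at some $x_0=O(1)$.

After rescaling, either interval $J_\pm$ becomes an interval $J'$ of length $n^{-5/2}$ within distance $\Delta+2$ of the origin. Its ellipse $E_\varrho$ contains $x_0$ for some $\varrho=O((1+\Delta)n^{5/2})$. Applying (A5) to $E_1$, $E_\varrho$ and $E_{e\varrho}$ gives
$$\ln c\le\frac{\ln\max_{J'}|f_0|}{1+\ln\varrho}+O(1+\Delta^2).$$
Thus $\max_{J'}|f_0|\ge e^{-O((1+\Delta^2)\ell)}$. The Lipschitz bound gives an estimate of the same form for $\int_{J'}|f_0|$. By (S6) this is much larger than $e^{-n/4}$, and (S7) follows.

*Step 3: move the mean towards $J$.* We have $\varphi\ge1$ on one of $J_-,J_+$. Badness and (S7) then give $0\le s'\le K_2(1+\Delta^2)\ell-\ell^3$. Hence
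$$\Delta^2\ge\ell^2/(2K_2),\qquad\Delta^2\ge s'/(K_2\ell).\tag{S8}$$
With (S6), this proves $s\ge1$.

Choose $\beta=\pm\Delta/(2K_1\sqrt n)$, with the sign pointing from $t_0$ to $J$. Note that $|\beta|=O(\ell^{-8})$. Let $\tilde\rho$ be the normalised tilt of $\rho$ by $e^{\beta t}$, and $\tilde\varphi$ the weight with parameter $a-\beta$. Then $\tilde\varphi\,d\tilde\rho=\omega\,\varphi\,d\rho$ for a constant $\omega$, and (S5) gives
$$\omega\ge\frac{\min_Je^{\beta t}}{\mathbb Ee^{\beta t}}\ge e^{\Delta^2/(4K_1)}.$$

The tilted measure on pairs is a mixture of products. Indeed, for standard Gaussian $g\in\mathbb R^n$,
$$e^{\beta\langle z,z'\rangle}=\mathbb E_g\Big[e^{\sqrt{|\beta|}\langle g,z\rangle-|\beta||z|^2/2}\;e^{\pm\sqrt{|\beta|}\langle g,z'\rangle-|\beta||z'|^2/2}\Big].$$
Keep only the components with $|g|\le3\sqrt n$. This multiplies the measure by
$$\mathbb P\big(|g+\sqrt{|\beta|}(z\pm z')|\le3\sqrt n\big)\in[1/2,1].$$
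For the retained mixture, the left side of (S4), with $\tilde\varphi$ and $\Lambda/4$, is at least $\omega e^{-s'}(\frac12-\frac14)$. The mixture has mass at most $1$, so some normalised component achieves this value.

That component is $(s'',\Lambda/4)$-bad with $s''=s'-\Delta^2/(4K_1)+2$. By (S6) and (S8), $s''\le(1-c/\ell)s$. The supports are unchanged, and the log-densities have grown by $O(n\sqrt{|\beta|})=O(n/\ell^4)$. This proves the claim. ∎

### C.2 The hard distribution

Assume that a protocol as in Theorem 3 uses at most $mk/\ell^3$ bits. From now on $\sigma=k^{-4}$. Note that $R/m^2\ge1/k$.

Under $\mathbb P$, draw independently standard Gaussian matrices $A_0,Z,B_0,Z'\in\mathbb R^{m\times k}$ and $W,W'\in\mathbb R^{m\times3k}$, and a Haar orthogonal matrix $O$. The players receive only
$$A=[A_0\ \ Z\ \ 0]\,O+\sigma W,\qquad B=[B_0\ \ 0\ \ Z']\,O+\sigma W'.$$
Let $G=A_0B_0^\top$, $\mathcal K_\theta=\{\|G\|\le R_\theta\}$ and $\mathbb Q=\mathbb P(\cdot\mid\mathcal K_1)$.

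Given $B_0$, the matrix $G$ is a centred Gaussian in dimension $m^2$. So (A6) gives $\mathbb P(\mathcal K_\theta)\le e^\theta\mathbb P(\mathcal K_0)$.

Conditionally on any $\mathcal K_\theta$, all six Gaussian matrices have norm at most $3\sqrt k$, except with probability $e^{-\Omega(k)}$. This follows from (A1), using the correlation inequality in (A6) for $A_0$ given $B_0$ and for $B_0$ given $A_0$. When it holds, $\|A\|,\|B\|\le5\sqrt k$ and $\|AB^\top-G\|=O(k^{-3})$. Therefore
$$\mathbb Q(\text{accept})\ge\tfrac13,\qquad\mathbb P(\text{accept}\cap\mathcal K_2\setminus\mathcal K_1)\le8e^{-\ell^5}\mathbb P(\mathcal K_1).\tag{S9}$$

Let $\Pi$ collect the transcript, the shared coins and $O$. We use two properties of $\mathbb P$.

- **Independence.** Given $\Pi$, Alice's variables $(A_0,Z,W)$ are independent of Bob's. This is the rectangle property of protocols.
- **Smoothness.** Given $\Pi$ and $A$, the pair $(A_0,Z)$ is an isotropic Gaussian of variance $\sigma^2/(1+\sigma^2)$. Given $\Pi$ alone, it is a mixture of such Gaussians. This persists when orthogonal coordinates are conditioned on or integrated out. So any $j$ orthonormal coordinates have conditional density at most $\sigma^{-j}$, and a translation by $v$ changes their law by at most $|v|/\sigma$ in total variation.

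Fix a $\sigma^2$-net $\mathcal U$ of the unit sphere of $\mathbb R^m$, of size $e^{O(m\ell)}$. For fixed $a\in\mathcal U$, write $A_0=az^\top+A_\perp$ with $z=A_0^\top a$. Let $p_a$ be the $\mathbb P$-conditional density of $z$ given $(\Pi,A_\perp)$, evaluated at the actual $z$.

**Lemma S4.** *There are an absolute constant $K\ge3$ and a column $y$ of $Z$, with a deterministic index, with the following property. Let $y'$ be a conditionally independent copy of $y$ given $\Pi$, $A_0$ and the earlier columns of $Z$. Let $u=y-y'$, and let $\hat u\in\mathcal U$ be nearest to $u/|u|$. Then*
$$\mathbb Q\big(|u|\ge\sqrt m/10\ \text{ and }\ p_{\hat u}\le K^k\big)\ge0.9.$$

*Proof.* All entropies and expectations are under $\mathbb Q$.

*Step 1: choice of the column.* Let $X=(x_1,\dots,x_{2k-m})$ consist of $A_0$ applied to an orthonormal basis of $\ker B_0$, followed by the columns of $Z$. Put $\mathcal F=(\Pi,B_0,G)$. The matrix $X$ is standard Gaussian, and independent of $B_0$, $G$, $O$ and the coins. Hence $\mathrm I(X;\mathcal F)\le mk/\ell^3$.

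Multiplying $X$ on the right by a fixed orthogonal matrix can be compensated by multiplying $O$ on the left by an orthogonal matrix that depends only on $B_0$. This preserves $A$, $B$, $G$ and the joint law. So *entropies given $\mathcal F$ are invariant under orthogonal transformations of the columns of $X$.*

In particular, the nonnegative numbers
$$\delta_j=\tfrac m2\ln(2\pi e)-\mathrm h(x_j\mid\mathcal F,x_{<j})$$
are nondecreasing. Their sum is at most $mk/\ell^3$, so $\delta_j\le3m/\ell^3$ for $j\le3k/2$. Some $i\in[k,3k/2-1]$ therefore has $\iota:=\delta_{i+1}-\delta_i\le\ell^{-20}$.

Set $x=x_i$, $y=x_{i+1}$ and $\mathcal G=(\mathcal F,x_{<i})$. By the independence property, $y'$ is also a conditionally independent copy of $y$ given $(\mathcal G,x)$. Thus
$$\mathrm I(x;y\mid\mathcal G)=\iota,\qquad\mathrm I(x;u\mid\mathcal G)\le2\iota.$$
A ball of radius $\sqrt m/10$ has Gaussian measure at most $e^{-m}$. Applying (A7) to $y$ given $(\mathcal G,x,y')$ gives
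$$\mathbb Q(|u|<\sqrt m/10)\le(\delta_{i+1}+1)/m=O(\ell^{-3}).$$

*Step 2: translation along $u$ barely changes the law of $x$.* Let $f$ be the density of $x$ given $\mathcal G$. By the invariance above, for $\theta\ge0$,
$$\mathrm I(y;x+\theta y\mid\mathcal G)=\mathrm h(x+\theta y\mid\mathcal G)-\mathrm h(x\mid y,\mathcal G)=\tfrac m2\ln(1+\theta^2)+\iota.$$
Apply Pinsker's inequality to this information and to $\mathrm I(x;y\mid\mathcal G)$. On average, $f(\cdot-\theta y)$ is within total variation $\theta\sqrt m/2+\sqrt{2\iota}$ of the law of $x+\theta y$ given $\mathcal G$. The same holds for $f(\cdot-\theta y')$.

Let $\bar u=|u|\hat u$. The triangle inequality, with smoothness to replace $u$ by $\bar u$, gives
$$\mathbb E\,\mathrm{TV}\big(f,f(\cdot-\theta\bar u)\big)\le2\theta\sqrt m+3\sqrt\iota.\tag{S10}$$

*Step 3: one column.* Let $f_{\hat u}(x)$ be the value at $x$ of the normalised restriction of $f$ to the line $x+\mathbb R\hat u$. For $b\ge1$, the set $\{f_{\hat u}\ge b\}$ has length at most $1/b$ on each such line.

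At a cost $\sqrt\iota$ in total variation, we may take $x$ independent of $u$ given $\mathcal G$. Draw $\theta$ uniformly from $[0,(bm)^{-1/2}]$. If $|u|\ge\sqrt m/10$, then $x+\theta\bar u$ falls in the above set with probability at most $10/\sqrt b$. Together with (S10), this gives
$$\mathbb Q\big(f_{\hat u}(x)\ge b\big)\le12/\sqrt b+O(\ell^{-3}).$$
Smoothness gives $f_{\hat u}\le1/\sigma$, so integration yields $\mathbb E\ln f_{\hat u}(x)\le24+o(1)$.

Write $x^\perp$ for the component of $x$ orthogonal to $\hat u$. By the chain rule for divergence,
$$\mathrm h(\hat u^\top x\mid\mathcal G,u,x^\perp)\ge-\mathbb E\ln f_{\hat u}(x)-\mathrm I(x;u\mid\mathcal G)\ge-25.\tag{S11}$$

*Step 4: all columns.* The construction of $u$ is symmetric in $x_1,\dots,x_i$. So (S11) holds for each of these columns, given the others. Put
$$\xi=(\hat u^\top x_j)_{j\le k-m},\qquad\mathcal W=\big(\mathcal F,\ u,\ (x_j^\perp)_{j\le k-m},\ (x_j)_{k-m<j\le i}\big).$$
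The chain rule gives $\mathrm h(\xi\mid\mathcal W)\ge-25k$. Also $\mathbb E|\xi|^2\le\mathbb E\|X\|^2=O(k)$. Hence the conditional density $\pi$ of $\xi$ given $\mathcal W$ has mean divergence $O(k)$ from the standard Gaussian.

The set $\{\pi>K_4^k\}$ has Gaussian measure at most $K_4^{-k}$. By (A7), for a large absolute $K_4$, we have $\pi(\xi)\le K_4^k$ with probability at least $0.99$.

Finally, factor $p_{\hat u}$ into the density of the component of $z$ in the row space of $B_0$, and the conditional density $p'(\xi)$ of the remaining component. The first factor is at most $\sigma^{-m}\le e^k$. The probability density $p'$ is determined by $\mathcal W$, so $\mathbb E[p'(\xi)/\pi(\xi)]\le1$. Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 3

Construct $v=w-w'$ and $\hat v$ on Bob's side in the same way. Let $\mathcal E$ be the event that the protocol accepts, the conclusion of Lemma S4 holds on both sides, and $\|A_0\|,\|B_0\|\le3\sqrt k$. Let
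$$\mathcal I=\mathcal K_1\cap\{|\hat u^\top G\hat v|\le\sqrt k/4\}.$$

Each of the four pairs in $\{y,y'\}\times\{w,w'\}$ has the same joint law with $G$ as $(y,w)$. In that law, $y$ and $w$ are independent standard Gaussians, independent of $G$.

On $\mathcal K_1$ we have $\|G\|_{\rm F}\le2m\sqrt k/\ell^6$. On $\mathcal E\cap\mathcal K_1\setminus\mathcal I$ we have $|u^\top Gv|\ge m\sqrt k/500$. One of the four bilinear terms then exceeds $\ell^6\|G\|_{\rm F}/4000$ in modulus. Since $\mathbb E\exp(y^\top Gw/(2\|G\|_{\rm F}))\le2$, this has $\mathbb Q$-probability $e^{-\Omega(\ell^6)}$.

Combining this with (S9) and Lemma S4,
$$\mathbb P(\mathcal E\cap\mathcal I)\ge\tfrac1{10}\mathbb P(\mathcal K_1),\qquad\mathbb P(\mathcal E\cap\mathcal K_2\setminus\mathcal I)\le9e^{-\ell^5}\mathbb P(\mathcal K_1).\tag{S12}$$
We now show that these two bounds are incompatible.

**Restriction to a line.** Fix $a,b\in\mathcal U$. Write $A_0=az^\top+A_\perp$ and $B_0=bz'^\top+B_\perp$ as before, and condition on $(\Pi,A_\perp,B_\perp)$ under $\mathbb P$.

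The event $\mathcal E_{ab}=\mathcal E\cap\{\hat u=a,\hat v=b\}$ is the intersection of an event on Alice's side and one on Bob's. So the law of $(z,z')$ restricted to it is a product of two measures. Each is dominated by the corresponding conditional law, has density at most $K^k$, and lives in the ball of radius $3\sqrt k$.

Let $\mathcal L$ be the span of the rows of $A_\perp$ and $B_\perp$. Its orthogonal complement has dimension $n=k-2m+2$. Slice the two densities by fixing the components of $z$ and $z'$ in $\mathcal L$. By smoothness, each slice has mass at most $\sigma^{-2m}$. On a pair of slices,
$$G=G_0+t\,ab^\top,$$
where $G_0$ is fixed and $t$ is the inner product of the components in $\mathcal L^\perp$.

By convexity, the values of $t$ for which $\mathcal I$ holds form a compact interval, possibly empty, of length at most $\sqrt k/2\le\sqrt n$. The adjacent intervals of length $n^{-2}$ correspond to points of $\mathcal K_2\setminus\mathcal I$. There is no contribution to $\mathcal E_{ab}\cap\mathcal I$ outside the event
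$$\mathcal D=\{\|A_\perp B_\perp^\top\|\le R_1,\ \ \|A_\perp\|,\|B_\perp\|\le3\sqrt k\}.$$

Apply Lemma S3, with constant $K^2$, to the slices multiplied by $\sigma^{2m}$. The fixed components range over a set of volume $e^{O(m\ell)}$. Integrating over them and over the conditioning gives
$$\mathbb P(\mathcal E_{ab}\cap\mathcal I)\le e^{\ell^4}\,\mathbb P(\mathcal E_{ab}\cap\mathcal K_2\setminus\mathcal I)+e^{O(m\ell)-k/(2\ell^{16})}\,\mathbb P(\mathcal D).\tag{S13}$$

**The error term.** Under $\mathbb P$, the vectors $z,z'$ are independent standard Gaussians, independent of $(A_\perp,B_\perp)$. With conditional probability at least $e^{-O(m\ell)}$, their components in $\mathcal L$ and their inner product all have modulus at most $k^{-2}$. Together with $\mathcal D$, this forces $\|G\|\le R_1+7k^{-3/2}\le R_2$. Hence
$$\mathbb P(\mathcal D)\le e^{O(m\ell)}\mathbb P(\mathcal K_2)\le e^{O(m\ell)}\mathbb P(\mathcal K_1).$$

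Sum (S13) over the $e^{O(m\ell)}$ pairs $(a,b)$, use (S12), and divide by $\mathbb P(\mathcal K_1)$:
$$\tfrac1{10}\le9e^{\ell^4-\ell^5}+e^{O(m\ell)-k/(2\ell^{16})}.$$
Since $m\le k/\ell^{18}$, the right side tends to zero as $k$ grows. This is a contradiction. ∎

### C.4 Proof of Theorem 2

Consider a protocol of cost $C$ for (Dist. MF).

**The term $rd$.** We recall the packing argument, as in Boutsidis et al. (2016). There are $e^{\Omega(rd)}$ rank-$r$ projectors at mutual squared Frobenius distance $\Omega(r)$ (Szarek 1982). For such a projector $P$, give the first client a matrix with
$$S^\top S=\frac P{2r}+\frac{2\eta}d(1-P).$$
This input is admissible. The projector on the span of a correct $V$ is within squared distance $O(r\eta)$ of $P$, so it identifies $P$. Fano's inequality gives $C=\Omega(rd)$.

**The accuracy-dependent term.** Set
$$k=\lfloor d/8\rfloor,\qquad\ell=\ln k,\qquad m=\big\lfloor\min\{k,(\epsilon^2k)^{-1/5}\}/\ell^{18}\big\rfloor.$$
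If $m<\ell^4$, the term to be proved is $O(d)$ and we are done. Otherwise we build a protocol for Theorem 3.

The players reject if $\|A\|$ or $\|B\|$ exceeds $5\sqrt k$. If not, they put $\alpha=25k$ and form
$$S^1=\big[A\ \ (\alpha-AA^\top)^{1/2}\ \ 0\big],\qquad S^2=\big[B\ \ 0\ \ (\alpha-BB^\top)^{1/2}\big].$$
Alice adds $r-1$ orthogonal rows of squared norm $2\alpha$ on unused coordinates. All this fits in $d$ columns. The other clients hold nothing.

The eigenvalues of $SS^\top$ are $2\alpha$, repeated $r-1$ times, and $\alpha$ plus or minus each singular value of $AB^\top$. So the top $r$ sum to $(2r-1)\alpha+\|AB^\top\|$, and $m\alpha\le\epsilon_{\min}\le2m\alpha$. The quantity $\|S\|_{\rm F}^2=2\alpha(m+r-1)$ is known, and normalising $S$ makes it admissible.

The players make the coins of the server and of the empty clients public. With $2C$ bits they can then simulate the factorisation protocol so that both know $V$. Let $P_V$ project on its span. The number
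$$\|SP_V\|_{\rm F}^2-(2r-1)\alpha$$
never exceeds $\|AB^\top\|$. With probability at least $2/3$, it falls short by at most $50\epsilon mk\le R/(10m^2)$. A further $O(\ell)$ bits suffice to compute it to within $R/(10m^2)$.

Repeat this independently $\lceil\ell^5\rceil$ times, and accept if every estimate is at most $R_{1/2}$. This protocol meets both conditions of Theorem 3, so
$$\lceil\ell^5\rceil\,(2C+O(\ell))>mk/\ell^3.$$
Therefore $C=\Omega(mk/\ell^8)=\Omega\big(\min\{d^2,d^{4/5}\epsilon^{-2/5}\}/\ln^{26}d\big)$. ∎
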